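# Rates of Convergence of the Simplicial Branch-and-Bound Algorithm under Generalized ω-Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial algorithm maximizes a convex function over a polytope in $\mathbb R^n$ by branch-and-bound. Kuno's convergence theorem concerns a penalized linear programming relaxation. It says that the gap between the function and its concave envelope at the subdivision point tends to zero, provided that this point lies in the face carrying the solution of the relaxation. In this paper, we determine the worst-case speed up to logarithmic factors, for the same relaxation and fixed $n\ge5$. For every $n$, only $O(\varepsilon^{-1}\log^{n+1}(1/\varepsilon))$ gaps on a branch can reach $\varepsilon$. For $n\ge5$, there is an instance on which $\Omega(\varepsilon^{-1}\log^{n-5}(1/\varepsilon))$ of them do, if nonbasic optimal solutions are allowed. We also give a condition on the subdivision point under which the bounds converge linearly in the depth. A form of ω-bisection satisfies it when the objective function is quadratic, separable, or smooth and strongly convex.

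**Key words:** Global optimization, convex maximization, simplicial algorithm, ω-subdivision, ω-bisection, rate of convergence.

## 1 Introduction

Maximizing a convex function over a polytope is a basic problem of global optimization. Two classical methods for it are the conical algorithm, which goes back to Tuy [14], and the simplicial algorithm of Horst [3]. Both bound the objective function on each piece of a partition by solving a linear program. Splitting the piece at the solution of that program is called ω-subdivision. The pieces need not shrink to points under this rule, so the usual convergence argument [4] does not apply. Convergence was proved by Jaumard and Meyer [5] and Locatelli [10] for cones, and by Locatelli and Raber [11] for simplices. The last two authors also obtained finite termination under two further assumptions [12].

In 2009, Kuno [6] added a penalty variable to the relaxation, which keeps its dual solutions bounded. His main result [6, Proposition 4.1] lets the subdivision point $\omega^k$ be any point of the smallest face containing the solution of the relaxation. It states that the gap $\gamma_k$ between the concave envelope and the objective function at $\omega^k$ tends to zero along every nested sequence of simplices. Kuno and Buckland [8] developed this approach and introduced ω-bisection, which creates only two children. Kuno and Ishihama [9] refined the proof and introduced ω-$k$-section for strictly convex functions, and Kuno [7] later modified the bounding process. As far as we know, none of these works gives a rate of convergence.

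We prove three results for Kuno's relaxation.

1. For every convex objective function and every choice of points allowed in [6], any $K$ gaps on a branch have sum $O(\log^{n+1}K)$, for fixed $n$ (Theorem 3.3). Hence $\sum_k\gamma_k^a<\infty$ for every $a>1$, and only $O(\varepsilon^{-1}\log^{n+1}(1/\varepsilon))$ gaps are at least $\varepsilon$. The power of $1/\varepsilon$ does not depend on the dimension.
2. For $n\ge5$, the exponent $n+1$ cannot be lowered below $n-5$, and for $n\ge6$ the series $\sum_k\gamma_k$ can diverge (Theorem 4.1). The example uses optimal solutions that need not be basic, as [6] permits.
3. If a suitably weighted gap at $\omega^k$ is at least $\theta$ times the gap at the solution of the relaxation, the search tree for tolerance $\varepsilon$ has depth $O(n^3\theta^{-1}\log(W/\varepsilon))$, where $W$ is a scale constant (Theorem 5.2). This covers a form of ω-bisection for quadratic, separable, and smooth strongly convex functions.

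Section 2 describes the algorithm and its relaxation. Sections 3 and 4 prove the upper and lower bounds on the gaps. Section 5 treats the convergence of the algorithm and ends with some open questions.

## 2 Convex maximization and the simplicial algorithm

We consider the problem

$$\left|\begin{array}{ll}\text{maximize}& f(x)\\ \text{subject to}& Ax\le b,\end{array}\right.\tag{1}$$

with feasible set $D\subset\mathbb R^n$, under the following standing assumption.

**Assumption 2.1.** *All components of $b$ are positive, $D$ is contained in an $n$-simplex $\Delta^1$, and $f$ is convex and continuous on $\Delta^1$.*

### Nested simplices

Let $\Delta^k=\operatorname{conv}\{u^k_1,\dots,u^k_{n+1}\}$. The concave envelope $g^k$ of $f$ on $\Delta^k$ is the affine function that equals $f$ at the vertices. Subdividing $\Delta^k$ at $\omega^k\in\Delta^k$ creates one child for each vertex at which $\omega^k$ has a positive barycentric coordinate. In that child, $\omega^k$ replaces the vertex and inherits its index.

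We study finite or infinite sequences

$$\Delta^1\supset\Delta^2\supset\cdots,\tag{2}$$

where $\Delta^{k+1}$ is the child of $\Delta^k$ in which the vertex of index $j_k$ is replaced. By convexity, $f\le g^l\le g^k$ on $\Delta^l$ for $l\ge k$. The *gap* of step $k$ is

$$\gamma_k=g^k(\omega^k)-f(\omega^k)\ge0 .$$

### The relaxation and its dual

Fix $M>0$. The relaxation of [6] is

$$(\mathrm Q^k)\ \left|\begin{array}{ll}\text{maximize}& g^k(x)-M\tau\\ \text{subject to}& Ax\le(1+\tau)b,\quad x\in\Delta^k,\quad\tau\ge0 .\end{array}\right.$$

It is feasible and bounded, and its dual is

$$\left|\begin{array}{ll}\text{minimize}& b^{\mathsf T}\mu+\nu\\ \text{subject to}& \mu^{\mathsf T}Au^k_j+\nu\ge f(u^k_j)\ \ (j=1,\dots,n+1),\quad b^{\mathsf T}\mu\le M,\quad\mu\ge0 .\end{array}\right.$$

Let $\beta_k$ be the optimal value. Take any optimal solutions $(\tilde x^k,\tilde\tau^k)$ and $(\mu^k,\nu^k)$, let $\lambda^k$ be the barycentric coordinates of $\tilde x^k$ in $\Delta^k$, and put

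$$J^k_+=\{j\mid\lambda^k_j>0\},\qquad \Delta^k_+=\operatorname{conv}\{u^k_j\mid j\in J^k_+\},\qquad h^k(x)=(\mu^k)^{\mathsf T}Ax+\nu^k .$$

Write $\operatorname{osc}$ for the maximum minus the minimum of a function on $\Delta^1$, and $A_i$ for the $i$th row of $A$. Our estimates depend on the instance only through $n$ and

$$W=\max\Big\{\operatorname{osc}f,\ M\max_i\frac{\operatorname{osc}(A_ix)}{b_i}\Big\}.$$

We also put $F=\max_{\Delta^1}f$, and denote by $\zeta(x)\in\mathbb R^{n+1}$ the barycentric coordinates of $x$ in $\Delta^1$.

**Proposition 2.2.** *For every $k$:*

(a) *$h^k\ge g^k$ on $\Delta^k$, and $h^k(u^k_j)=f(u^k_j)$ for $j\in J^k_+$;*

(b) *$\operatorname{osc}h^k\le W$;*

(c) *$0\le h^k(\tilde x^l)-g^l(\tilde x^l)\le\beta_k-\beta_l$ for $l\ge k$.*

*Proof.* Part (a) is dual feasibility and complementary slackness. Part (b) follows from $\mu^k\ge0$ and $b^{\mathsf T}\mu^k\le M$. The first inequality of (c) follows from (a). For the second, note that $g^l(\tilde x^l)=\beta_l+M\tilde\tau^l$ and
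$$h^k(\tilde x^l)\le(1+\tilde\tau^l)b^{\mathsf T}\mu^k+\nu^k\le\beta_k+M\tilde\tau^l.\qquad\square$$

The use of $h^k$ and its boundedness are due to Kuno. Proposition 3.4 of [6] states that $h^k=g^k$ on all of $\Delta^k$. Complementary slackness gives this only on $\Delta^k_+$, and we use nothing more.

**Definition 2.3.** The sequence (2) is *admissible* if $\omega^k\in\Delta^k_+$ at every step.

In an admissible sequence $j_l\in J^l_+$ for every step $l$. If $l$ is the first step after $k$ with $j_l=j_k$, then the vertex removed at step $l$ is $\omega^k$. Therefore

$$h^l(\omega^k)=f(\omega^k).\tag{3}$$

## 3 Decay of the gaps

We shall bound the gaps by the variation of a decreasing sequence of convex functions in the maximum norm. For general convex functions this variation can be large; compare the nested convex sets of infinite Hausdorff length in [2]. Our functions, however, have only $n+1$ affine pieces. We approximate them from below and add one piece at a time to the approximations. Each addition multiplies the variation by a logarithmic factor.

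### Adding one affine piece

Fix positive integers $d,N,K$. Let $C=[0,1]^d$, and let $\mathcal F$ be the set of convex functions on $C$ that are 1-Lipschitz for the $\ell_\infty$ distance. Integrals are taken over $C$, $\|\cdot\|$ is the maximum norm on $C$, and $a_+=\max\{a,0\}$. Put

$$\eta=1/K,\qquad p=3d\ln(8K),\qquad t=1/(p+d+1).$$

Then $p\ge6d$, $1/t\le4p/3$ and $(1-t)^{-p-d}\le e$.

A *pair* $(s,r)$ consists of functions $r\le s$ in $\mathcal F$. For a pair, define

$$v=s-r+\eta,\qquad\rho=\Big(\int v^p\Big)^{1/p},\qquad\pi=(v/\rho)^p .$$

Thus $\pi$ is a probability density. Since $v$ is 2-Lipschitz and $\|v\|\ge\eta$, we have $v\ge\frac34\|v\|$ on some cube of side $\eta/8$ in $C$. Hence $\rho\ge\frac34e^{-1/3}\|v\|$, and so

$$\|v\|\le2\rho .\tag{4}$$

For $y,c\in C$, define

$$T(y,c)=\frac{s((1-t)y+tc)-(1-t)s(y)}{t},$$

$$r^+(c)=\inf_{a\ge r(c)}\Big\{a+2N\int\big(T(y,c)-a\big)_+\pi(y)\,dy\Big\}.\tag{5}$$

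Here $T(y,c)$ extrapolates $s$ from $y$ to $c$. Formula (5) is Rockafellar and Uryasev's expression for an upper tail mean [13], applied to these extrapolations.

**Lemma 3.1.** *Let $(s,r)$ be a pair.*

(a) *$r^+\in\mathcal F$ and $r\le r^+\le s$.*

(b) *Suppose that $s$ is the maximum of affine functions $\ell_1,\dots,\ell_N$ and that $\|s-r\|>3\eta$. Then some $\ell_j$ satisfies $\ell_j\le r^+$ on $C$ but does not satisfy $\ell_j\le r$ on $C$.*

(c) *If $(s',r')$ is another pair and $s'\le s$, then, with $\rho'$ and $r'^+$ formed from that pair,*
$$\|r^+-r'^+\|\le28Np\,(\rho-\rho')+38Np\,\|r-r'\| .$$

*Proof.* (a) Each $T(y,\cdot)$ lies in $\mathcal F$, and $T(y,\cdot)\le s$ by convexity. The expression in (5) is jointly convex in $(c,a)$ on the epigraph of $r$, so $r^+$ is convex. Replacing $(c,a)$ by $(c',a+\|c-c'\|_\infty)$ shows that it is 1-Lipschitz. Clearly $r^+\ge r$, and the choice $a=s(c)$ gives $r^+\le s$.

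(b) Since $\|v\|>4\eta$, (4) gives $\pi\le2^{-p}\le1/2$ wherever $s=r$. Thus the set $\{s>r\}$ has probability at least $1/2$. One of the sets $S_j=\{s=\ell_j>r\}$ therefore has probability at least $1/(2N)$. In particular, $\ell_j\le r$ fails for this $j$. For $y\in S_j$ we have $T(y,c)\ge\ell_j(c)$ for all $c$. The expression in (5) is then at least $a+(\ell_j(c)-a)_+\ge\ell_j(c)$.

(c) Put $\delta=s-s'\ge0$ and $\chi=\|r-r'\|$. Move linearly from $(s,r)$ to $(s',r')$ in unit time. All intermediate points are pairs. In the differential estimates below, the symbols refer to the moving pair, and a dot denotes the time derivative.

Let $q=(v/\rho)^{p-1}$ and $J=\int q\delta$. Hölder's inequality gives $\int q\le1$, and (4) gives $\pi\le2q$. Since $\dot v=-\delta-\dot r$ and $\dot\rho=\int q\dot v$,

$$J\le-\dot\rho+\chi,\qquad|\dot\rho|\le\int q|\dot v|\le J+\chi .\tag{6}$$

Fix $c$ and put $Z(y)=T(y,c)-r(c)$. Then $r^+(c)=\inf_{a\ge0}G_a$, where

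$$G_a=r(c)+a+2N\int(Z-a)_+\pi .$$

Each $G_a$ is Lipschitz in time, and almost everywhere

$$|\dot G_a|\le\chi+2N\Big(\int Z_+|\dot\pi|+\int_{\{Z\ge0\}}|\dot Z|\,\pi\Big).\tag{7}$$

We have $Z\le s(c)-r(c)\le2\rho$ and $\dot\pi=(p/\rho)(q\dot v-\pi\dot\rho)$. By (6), the first integral in (7) is at most $4p(J+\chi)$.

For the second, write $y'=(1-t)y+tc$. Then $|\dot Z(y)|\le(\delta(y')+\delta(y))/t+\chi$. If $Z(y)\ge0$, then

$$s(y')\ge(1-t)s(y)+tr(c),\qquad\text{while}\qquad r(y')\le(1-t)r(y)+tr(c).$$

Hence $v(y')\ge(1-t)v(y)$, that is, $\pi(y)\le(1-t)^{-p}\pi(y')$. Changing variables from $y$ to $y'$ gives

$$\int_{\{Z\ge0\}}\delta(y')\pi(y)\,dy\le(1-t)^{-p-d}\int\delta\pi\le e\int\delta\pi .$$

As $\int\delta\pi\le2J$, the second integral in (7) is at most $2(e+1)J/t+\chi\le10pJ+\chi$. Altogether,

$$|\dot G_a|\le28NpJ+(8Np+2N+1)\chi\le-28Np\,\dot\rho+38Np\,\chi .$$

This bound does not depend on $a$ or $c$. Integrating it over time proves (c). □

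**Proposition 3.2.** *Let $s_0\ge s_1\ge\dots\ge s_K$ be functions in $\mathcal F$, each a maximum of $N$ affine functions, with $\|s_0-s_K\|\le2$. Then*
$$\sum_{k=1}^K\|s_{k-1}-s_k\|\le2\big(114\,dN\ln(8K)\big)^N .$$

*Proof.* Put $r^0_k=s_K$ for every $k$, and obtain $r^{i+1}_k$ by applying (5) to the pair $(s_k,r^i_k)$. Let $V_i=\sum_k\|r^i_{k-1}-r^i_k\|$. All these pairs have $\eta\le\rho\le2+\eta$. When we sum Lemma 3.1(c) over $k$, the terms in $\rho$ telescope, and we get

$$V_0=0,\qquad V_{i+1}\le56Np+38Np\,V_i .$$

Hence $V_N\le\frac{56}{37}(38Np)^N$.

For fixed $k$, the functions $r^i_k$ increase with $i$. As long as $\|s_k-r^i_k\|>3\eta$, the next one dominates a further piece of $s_k$, by Lemma 3.1(b). There are only $N$ pieces, so $\|s_k-r^N_k\|\le3\eta$. It follows that $0\le s_{k-1}-s_k\le r^N_{k-1}-r^N_k+3\eta$. The required sum is thus at most $V_N+3\le2(38Np)^N$. □

### The bound on the gaps

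**Theorem 3.3.** *Let (2) be admissible, and let $S$ be any set of $K\ge1$ of its steps. Then*
$$\sum_{k\in S}\gamma_k\le3(n+1)\,W\big(114(n+1)^2\ln(8K)\big)^{n+1}.$$

*Proof.* Take $d=N=n+1$ and define

$$s_k(c)=\max_{x\in\Delta^k}\big\{f(x)/W-c^{\mathsf T}\zeta(x)\big\},\qquad c\in C .$$

The maximum is attained at a vertex, so $s_k$ is a maximum of $N$ affine functions. It belongs to $\mathcal F$, and $0\le s_k-s_l\le2$ for $l\ge k$.

Let $l$ be the first step after $k$ with $j_l=j_k$, if there is one. By Proposition 2.2(b), there is $c\in C$ for which $h^l-Wc^{\mathsf T}\zeta$ is constant. On $\Delta^l$ we have $f\le h^l$, with equality at $\omega^k$ by (3). Thus

$$s_l(c)=f(\omega^k)/W-c^{\mathsf T}\zeta(\omega^k).$$

Averaging over the vertices of $\Delta^k$ gives $s_k(c)\ge g^k(\omega^k)/W-c^{\mathsf T}\zeta(\omega^k)$. Therefore

$$\gamma_k\le W\|s_k-s_l\| .\tag{8}$$

Now fix an index $j$, and let $k_1<\dots<k_m$ be the steps of $S$ that replace the vertex of index $j$. By (8) and monotonicity, $\gamma_{k_i}\le W\|s_{k_i}-s_{k_{i+1}}\|$ for $i<m$. Also $\gamma_{k_m}\le W$. Apply Proposition 3.2 to $s_{k_1},\dots,s_{k_m}$, repeating the last function as needed. This gives

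$$\sum_i\gamma_{k_i}\le W+2W\big(114(n+1)^2\ln(8K)\big)^{n+1}.$$

Summing over the $n+1$ indices finishes the proof. □

**Corollary 3.4.** *In an admissible sequence, $\sum_k\gamma_k^a<\infty$ for every $a>1$. For $0<\varepsilon\le W/2$, the number of steps with $\gamma_k\ge\varepsilon$ is at most*
$$C_n\,\frac W\varepsilon\,\ln^{n+1}\frac W\varepsilon,$$
*where $C_n$ depends only on $n$.*

*Proof.* If $K$ gaps are at least $\varepsilon$, then $K=O((W/\varepsilon)\ln^{n+1}(8K))$. Since $\ln^{n+1}(8K)=O(\sqrt K)$, we get $K=O((W/\varepsilon)^2)$. Substituting this into the logarithm gives the count. The theorem also shows that the $K$th largest gap is $O(W\ln^{n+1}(8K)/K)$, which gives the first assertion. □

In particular $\gamma_k\to0$, which is Proposition 4.1 of [6].

## 4 Sharpness of the bound

**Theorem 4.1.** *For each $n\ge5$, there are an instance of (1) with piecewise affine $f$, a simplex $\Delta^1$ and a constant $c_n>0$ such that the following hold for every $M\ge8$, with a suitable choice of optimal solutions of $(\mathrm Q^k)$, not necessarily basic.*

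(a) *For every sufficiently small $\varepsilon>0$, some admissible sequence has at least $c_n\varepsilon^{-1}\ln^{n-5}(1/\varepsilon)$ steps with $\gamma_k\ge\varepsilon$.*

(b) *If $n\ge6$, some infinite admissible sequence has $\sum_k\gamma_k=\infty$.*

We first construct a motion of points in the plane, and then reproduce it in the algorithm.

### A motion of points in the plane

A *configuration* is a list of $n-2$ points $(x_j,y_j)$, which may coincide. An *edge line* is a line through two of the points, with distinct abscissae, that has none of the points below it. A configuration is *regular* if it lies in $[0,1]^2$, contains $(1,0)$ and a point of abscissa $0$, and all its edge lines have slopes in $[-2,0]$.

A *move* forms a convex combination of the points on an edge line and raises it vertically by a nonnegative amount, called the *lift*. The result replaces one of the points that have a positive coefficient. In particular, a point on an edge line can be raised. It can also be moved along that line to any position strictly between two points on the line.

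**Lemma 4.2.** *Let $0<\delta\le1/4$ and $0\le Y\le1-\delta$. Suppose that the configuration consists of $(0,Y)$, $(1,0)$ and $n-4$ points on the open segment between them. Then finitely many moves, through regular configurations, lead to a configuration of the same kind with $Y+\delta$ in place of $Y$. At least $(\delta^{-1}\ln(1/\delta))^{n-5}$ of these moves have lift at least $(\delta/2)^{n-4}$.*

*Proof.* Put $\kappa=\sqrt{1-\delta}$, and let $I$ be the largest integer with $\delta\kappa^{-I}<1$. Since $\ln(1/\kappa)\le2\delta/3$, we have $I\ge\delta^{-1}\ln(1/\delta)$. Also $(1-\kappa)/\kappa\ge\delta/2$.

A *corner of order $i$ and height $H>0$* consists of two points $P,P'$ with distinct abscissae and $i+1$ further points at a common position $R$, such that:

- $R$ lies at vertical distance $H$ below $(1-\delta)P+\delta P'$;
- $PR$ and $RP'$ are edge lines;
- no other point has its abscissa strictly between those of $P$ and $P'$.

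We claim that the $i+1$ points can be brought to the open segment $PP'$, staying in the triangle $PRP'$, by moves that include $I^i$ lifts of size $H((1-\kappa)/\kappa)^i$.

Points outside the corner can be ignored in proving this. Indeed, consider an edge line of the set formed by $P$, $P'$ and some points of the triangle. It passes on or below $P$, and through a point of the triangle with another abscissa. Beyond $P$ it therefore lies on or below the line $PR$. The same holds at $P'$. Thus it is an edge line of the whole configuration, and its slope lies between those of $PR$ and $RP'$.

For $i=0$, we raise the single point by $H$. Let $i\ge1$. An affine change of abscissa, and subtraction of an affine function from the ordinate, preserve moves and lifts. We may therefore assume

$$P=(0,B),\qquad R=(\delta,0),\qquad P'=(1,0),\qquad B=H/\kappa^2 .$$

Call one of the $i+1$ points the leader. Suppose that it is at $(x,0)$ with $x<\kappa$, and that the other $i$ points lie on the segment from $P$ to the leader. Move those $i$ points along this segment to $(\kappa x,B(1-\kappa))$. Then move the leader along the horizontal axis to $(x/\kappa,0)$.

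Since $\kappa x=(1-\delta)x/\kappa$, the $i$ points now form a corner of order $i-1$, whose first endpoint is the leader and whose second is $P$. Its height is

$$B(1-\kappa^2)-B(1-\kappa)=H(1-\kappa)/\kappa .$$

By induction we bring them to the segment from $P$ to the leader, and the operation can be repeated. Starting from $x=\delta$, it is carried out $I$ times. Finally we raise the $i$ points to the segment $PP'$, and then the leader. This proves the claim.

To prove the lemma, move the $n-4$ inner points to abscissa $\delta$, and raise $(0,Y)$ by $\delta$. This creates a corner of order $n-5$ and height $\delta(1-\delta)\ge\delta/2$, to which we apply the claim. Its sides have slopes $-Y-1$ and $-Y$, so all configurations are regular. □

### Realization by linear programs

*Proof of Theorem 4.1.* Take any $n$-simplex $\Delta^1$. Define an affine map $\xi:\mathbb R^n\to\mathbb R^5$ by $\xi(u^1_j)=e_j$ for $j\le5$ and $\xi(u^1_j)=(e_1+e_2)/2$ for $j\ge6$, where the $e_j$ are the unit vectors. The components of $\xi$ sum to one. Put $\xi^*=(\frac18,\frac18,\frac14,\frac14,\frac14)$ and

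$$D=\{x\in\Delta^1\mid\xi_i(x)\le\xi^*_i,\ i=1,\dots,4\},\qquad f=-2\min\{\xi_3,\xi_4\}+6\sum_{i=1}^4\xi_i .$$

The set $D$ has interior points near $u^1_5$, and we take one as the origin. The four displayed constraints then have right-hand sides $b_i=\xi_i^*-\xi_i(0)\in(0,\xi^*_i]$. The remaining rows of $Ax\le b$ describe $\Delta^1$.

We index the points of a configuration by $j\in\{1,2,6,\dots,n+1\}$. A simplex $\operatorname{conv}\{u_1,\dots,u_{n+1}\}\subset\Delta^1$ *represents* the configuration if $u_3=u^1_3$, $u_4=u^1_4$, and

$$\xi(u_j)=m_j\,\big(x_j,\ 1-x_j,\ y_j/2,\ y_j/2,\ 0\big),\qquad m_j=1/(1+y_j),\tag{9}$$

$$\lambda_5\,\xi(u_5)=\big(\tfrac18-r_1,\ \tfrac18-r_2,\ z,\ z,\ \tfrac14\big),\tag{10}$$

for some $\lambda_5>0$, $r_1,r_2\in(0,\frac18]$ and $z\ge0$ with $2z+r_1+r_2\le\frac14$. An edge line is *selected* if it carries points of the configuration strictly on both sides of the abscissa $r_1/(r_1+r_2)$. The simplex $\Delta^1$ represents a configuration as in Lemma 4.2 with $Y=0$, and the horizontal axis is selected.

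*The face $\Delta_+$.* Suppose that a regular configuration is represented and that an edge line is selected. Let $L$ be the set of indices of the points on it. We show that the relaxation has an optimal solution with $J_+=L\cup\{3,4,5\}$.

Since the line is selected, we can write

$$(r_1,r_2)=\sum_{j\in L}\lambda_jm_j(x_j,1-x_j)\quad\text{with all }\lambda_j>0 .$$

Take $\lambda_5$ from (10), put

$$\lambda_3=\lambda_4=\tfrac14-z-\tfrac12\sum_{j\in L}\lambda_jm_jy_j\ \ge\tfrac18,$$

and set the other $\lambda_j$ to zero. Then $\sum_j\lambda_j\xi(u_j)=\xi^*$. Hence $\sum_j\lambda_j=1$, and $\tilde x=\sum_j\lambda_ju_j$ is a point of $D$ at which the four constraints are active.

Write the line as $y=\alpha_1x+\alpha_2(1-x)$. Regularity gives $\alpha_1\in[-2,0]$ and $\alpha_2\in[0,1]$. Define

$$\alpha_5=4\big(\alpha_1(\tfrac18-r_1)+\alpha_2(\tfrac18-r_2)-2z\big)\in[-2,\tfrac12],$$

$$h=-\alpha_1\xi_1-\alpha_2\xi_2+\alpha_5\xi_5+6\sum_{i=1}^4\xi_i .$$

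Then $h=f$ at $u_3,u_4,u_5$. At the other vertices,

$$h(u_j)-f(u_j)=m_j\big(y_j-\alpha_1x_j-\alpha_2(1-x_j)\big)\ge0,$$

with equality for $j\in L$. Eliminating $\xi_5$ gives $h=\alpha_5+\sum_{i\le4}\mu_i\xi_i$ with $0<\mu_i\le10$. Thus $\sum_{i\le4}b_i\mu_i\le15/2<M$. With zero multipliers on the remaining rows, $h$ is a dual feasible solution of value $h(\tilde x)=\sum_j\lambda_jf(u_j)$. So $(\tilde x,0)$ is optimal.

*Carrying out a move.* Consider a move on the selected line, with coefficients $a_j$ and lift $H$, whose result is $(x,y)\in[0,1]^2$. Put $m=1/(1+y)$ and

$$\omega=\sum_{j\in L}\frac{ma_j}{m_j}u_j+\frac{mH}2(u_3+u_4).$$

These coefficients sum to one, so $\omega\in\Delta_+$. The point $\omega$ satisfies (9) for $(x,y)$, and the appropriate child represents the new configuration. The gap is $mH\ge H/2$.

*Selecting another line.* Prescribe a number in $(0,1)$, and choose $r'_1,r'_2>0$ so that $r_1'/(r_1'+r_2')$ equals it. The vector $(r_1,r_2)$ is interior to the cone generated by the vectors $(x_j,1-x_j)$, $j\in L$. If $r_1',r_2'$ are small enough, we can therefore write

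$$(r_1-r_1',\,r_2-r_2')=\sum_{j\in L}\lambda'_jm_j(x_j,1-x_j)\quad\text{with }\lambda'_j\ge0 .$$

Let $\omega\in\Delta_+$ be the convex combination of $u_5$ and the $u_j$, $j\in L$, with weights proportional to $\lambda_5$ and the $\lambda'_j$. Replace $u_5$ by $\omega$. Then (10) holds with $r'_1,r'_2$ and $z'=z+\frac12\sum_j\lambda_j'm_jy_j$. Since $y_j\le1$, we have $2z'+r'_1+r'_2\le2z+r_1+r_2$. Thus the child represents the same configuration.

We perform this step before each move. We prescribe a number strictly between the abscissae of two points on the line to be used, and different from all abscissae present after the move. The required line is then selected before the move, and some edge line is selected after it. Consequently every sequence of moves through regular configurations is realized by an admissible sequence, and each lift $H$ yields a gap of at least $H/2$.

*Counting.* For (a), define $\delta$ by $\varepsilon=\frac12(\delta/2)^{n-4}$, and apply Lemma 4.2 successively $\lfloor1/\delta\rfloor$ times. The number of gaps that are at least $\varepsilon$ is at least

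$$\lfloor1/\delta\rfloor\big(\delta^{-1}\ln(1/\delta)\big)^{n-5}\ge c_n\varepsilon^{-1}\ln^{n-5}(1/\varepsilon).$$

For (b), apply the lemma with $\delta_i=1/(i\ln^2i)$ for $i\ge i_0$, where $i_0$ is so large that $\sum_i\delta_i\le1/4$. The gaps have sum at least $2^{3-n}\sum_i\delta_i\ln^{n-5}(1/\delta_i)$, which is infinite for $n\ge6$. □

## 5 Convergence of the algorithm

A simplex is discarded when its bound is close to the incumbent value. Put

$$\psi_k=f(\tilde x^k)-M\tilde\tau^k,\qquad\Gamma_k=\beta_k-\psi_k=g^k(\tilde x^k)-f(\tilde x^k).$$

Small gaps $\gamma_k$ do not force $\Gamma_k$ to be small. In the example of Section 4, $\psi_k$ is constant and $\Gamma_k=\lambda_3+\lambda_4\ge1/4$. Some condition must therefore link $\omega^k$ to $\tilde x^k$.

### A condition for linear convergence

Let $\kappa^k$ be the barycentric coordinates of $\omega^k\in\Delta^k_+$ in $\Delta^k$. The *weight* $w_k\in(0,1]$ of $\omega^k$ is the largest number with $w_k\kappa^k\le\lambda^k$. For a fixed $\theta\in(0,1]$, we require

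$$w_k\gamma_k\ge\theta\,\Gamma_k .\tag{11}$$

The choice $\omega^k=\tilde x^k$ satisfies (11) with $\theta=1$, for every convex $f$. Our interest is in choices that create fewer children.

The next lemma uses the determinant exchange argument familiar from barycentric spanners [1].

**Lemma 5.1.** *Let $z_i,\phi_i\in\mathbb R^d$, $i=1,\dots,m$, satisfy $\|z_i\|_1\le1$ and $\|\phi_i\|_\infty\le\Lambda$, where $\Lambda\ge1$. If*
$$|\phi_i^{\mathsf T}z_i|\ge1\quad\text{for all }i,\qquad|\phi_i^{\mathsf T}z_j|\le\frac1{2d}\quad\text{for }j>i,$$
*then $m\le d\log_2(2d\Lambda)$.*

*Proof.* Let $Z_i$ consist of $z_i,\dots,z_m$ and the $d$ unit vectors divided by $2d\Lambda$. Let $V_i$ be the largest absolute determinant of $d$ vectors from $Z_i$. Then $V_1\le1$ and $V_{m+1}=(2d\Lambda)^{-d}$.

Expand $z_i$ in a basis attaining $V_{i+1}$. Every basis vector $y$ has $|\phi_i^{\mathsf T}y|\le1/(2d)$, so some coefficient has absolute value at least $2$. Exchanging that basis vector for $z_i$ gives $V_i\ge2V_{i+1}$. Hence $2^m\le(2d\Lambda)^d$. □

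**Theorem 5.2.** *If (2) is admissible and (11) holds at steps $1,\dots,K$, then*
$$\beta_K-\max_{k\le K}\psi_k\le2W\cdot2^{-\theta K/(2(n+2)^3)} .$$

*Proof.* For $k\le K$, put $E_k=\beta_k-\max_{l\le K}\psi_l$. We may assume $E_K>0$. The numbers $E_k$ are nonincreasing, and $E_k\le\Gamma_k\le W$.

Let $d=n+2$, and define vectors in $\mathbb R^d$ by

$$z_k=\frac{w_k}2\Big(\zeta(\omega^k),\ \frac{F-g^k(\omega^k)}W\Big),\qquad\phi_l=2\big(h^l(u^1_1)-F,\ \dots,\ h^l(u^1_{n+1})-F,\ W\big).$$

Then $\|z_k\|_1\le1$. Since $h^l$ equals $f$ at some point of $\Delta^1$, we have $\|\phi_l\|_\infty\le4W$. Moreover,

$$\phi_l^{\mathsf T}z_k=w_k\big(h^l(\omega^k)-g^k(\omega^k)\big).$$

For $k\ge l$, the affine function $h^l-g^k$ is nonnegative at the vertices of $\Delta^k$. From $w_k\kappa^k\le\lambda^k$ and Proposition 2.2(c), we obtain

$$0\le\phi_l^{\mathsf T}z_k\le h^l(\tilde x^k)-g^k(\tilde x^k)\le E_l-E_k .\tag{12}$$

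Some index is replaced at $m\ge K/(n+1)$ of the first $K$ steps. Let $k_1<\dots<k_m$ be all these steps. For $i<m$, (3) and (11) give

$$\phi_{k_{i+1}}^{\mathsf T}z_{k_i}=-w_{k_i}\gamma_{k_i}\le-\theta E_{k_i}.\tag{13}$$

Put $X=d/\theta$ and $p=2X-1$. For $i<m$, define

$$\hat z_i=\Big(\frac{E_{k_i}}W\Big)^pz_{k_i},\qquad\hat\phi_i=\frac1{\theta E_{k_i}}\Big(\frac W{E_{k_i}}\Big)^p\phi_{k_{i+1}} .$$

By (13), $|\hat\phi_i^{\mathsf T}\hat z_i|\ge1$. For $j>i$, put $t=E_{k_j}/E_{k_i}\in(0,1]$. Then (12) and $E_{k_{i+1}}\le E_{k_i}$ give

$$|\hat\phi_i^{\mathsf T}\hat z_j|\le\frac{t^p(1-t)}\theta\le\frac1{\theta(p+1)}=\frac1{2d}.$$

Lemma 5.1 therefore applies with $\Lambda=(4/\theta)(W/E_K)^{2X}$, and yields

$$m\le1+d\log_2(8X)+2dX\log_2(W/E_K).$$

Since $X\ge d\ge3$, we have $\log_2(8X)\le5X/3$ and $1\le dX/3$. Thus $m\le2dX\log_2(2W/E_K)$, and so $K\le2d^3\theta^{-1}\log_2(2W/E_K)$. This is the assertion. □

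### Subdivision into two children

For nonempty $P\subset J^k_+$, and with the superscript $k$ omitted, put

$$w_P=\sum_{j\in P}\lambda_j,\qquad\omega_P=\frac1{w_P}\sum_{j\in P}\lambda_ju_j,\qquad G_P=\sum_{j\in P}\lambda_jf(u_j)-w_Pf(\omega_P).$$

Subdivision at $\omega_P$ creates $|P|$ children and has $w_k\gamma_k=G_P$. The use of these points is the idea of ω-bisection and ω-$k$-section [8, 9]. We choose the two-element set $P$ with the largest $G_P$, and call this rule *greedy ω-bisection*. We make no claim about the selection criteria of [8, 9].

**Proposition 5.3.** *Suppose that $\Gamma_k>0$. Greedy ω-bisection satisfies (11)*

(a) *with $\theta=2/(n(n+1))$, if $f$ is a finite sum of convex functions of one linear form each, and in particular if $f$ is quadratic or separable;*

(b) *with $\theta=L_0/(nL_1)$, if $0<L_0\le L_1$ and both $f-L_0\|x\|_2^2$ and $L_1\|x\|_2^2-f$ are convex on $\Delta^1$.*

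*Proof.* Note that $|J_+|\ge2$ and $\Gamma_k=G_{J_+}$. Sums over $i<j$ run over pairs in $J_+$.

(a) It suffices to prove the inequality $G_{J_+}\le\sum_{i<j}G_{\{i,j\}}$, which is of Hlawka–Popoviciu type. Both sides are linear in $f$, vanish for affine $f$, and involve finitely many values of $f$. On a finite set, a convex function of one variable $y$ agrees with an affine function plus a nonnegative combination of functions $|y-a|$. We may therefore take $f=|\ell|$ with $\ell$ affine.

Put $a_j=\lambda_j\,(\ell(u_j))_+$ and $a'_j=\lambda_j\,(-\ell(u_j))_+$. The inequality becomes

$$2\min\Big\{\sum_ia_i,\ \sum_ja'_j\Big\}\le2\sum_{i,j}\min\{a_i,a'_j\}.$$

This holds because the minimum of two nonnegative numbers is subadditive in each argument.

(b) Jensen's inequality for the two convex functions gives

$$G_{J_+}\le L_1\sum_{i<j}\lambda_i\lambda_j\|u_i-u_j\|_2^2,\qquad G_{\{i,j\}}\ge L_0\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}\|u_i-u_j\|_2^2 .$$

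The assertion follows from $\sum_{i<j}(\lambda_i+\lambda_j)=|J_+|-1\le n$. □

Now run the algorithm with a tolerance $0<\varepsilon\le W$. The incumbent $(x^*,\tau^*)$ is the relaxed solution found so far with the largest value of $f(x)-M\tau$. A simplex is discarded if its bound exceeds this value by at most $\varepsilon$, and is subdivided otherwise. Simplices may be processed in any order, and $\Delta^1$ has level one.

**Corollary 5.4.** *If every subdivision point lies in $\Delta^k_+$ and satisfies (11), then no simplex of level greater than*
$$2(n+2)^3\theta^{-1}\log_2(2W/\varepsilon)$$
*is subdivided. The algorithm terminates with*
$$f(x^*)\ge\max_Df-\varepsilon,\qquad Ax^*\le\Big(1+\frac{F-f(0)+\varepsilon}M\Big)b .$$
*In the cases of Proposition 5.3, greedy ω-bisection performs at most $(2W/\varepsilon)^{2(n+2)^3/\theta}$ subdivisions.*

*Proof.* If a simplex of level $K$ is subdivided, then $\beta_K-\max_{k\le K}\psi_k>\varepsilon$ along its branch. Theorem 5.2 gives the bound on $K$, and hence termination and the count for a binary tree.

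At termination the discarded simplices cover $D$, so $f(x^*)-M\tau^*\ge\max_Df-\varepsilon\ge f(0)-\varepsilon$. Both inequalities follow, since $\tau^*\ge0$ and $f(x^*)\le F$. □

Thus, for a fixed instance in these classes and fixed $M$, dividing one edge of $\Delta^k_+$ at a time gives a number of subdivisions polynomial in $1/\varepsilon$. For other convex functions, one can use a pair whenever it satisfies (11) and a larger set $P$ otherwise, and the same bound on the depth holds. The exponent of the polynomial is large, and we do not claim a better worst case than that of longest-edge bisection.

Two questions about the gaps remain. For $n\ge5$, the best exponent of the logarithm in Corollary 3.4 lies between $n-5$ and $n+1$, and we have not determined it. We also do not know whether $\sum_k\gamma_k$ can diverge when every $\tilde x^k$ is required to be a basic solution.
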